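# A Sharp Threshold for Estimating Partially-Observed Vector AutoRegressions with Transient Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable linear system may amplify a shock for many steps before absorbing it. If measurements are missing, part of this growth goes unseen. Can the dynamics still be learned?

We study a Vector AutoRegressive process of dimension $D$ over $T$ steps, whose components are observed with noise, each with probability $p$. Its transition matrix is stable, has at most $s$ nonzero coefficients per row, and has spectral norm at most $L$, where $L$ may exceed $1$.

The minimax error has a phase transition at $(1-p)L^2=1$. Below this value, the rate $s\sqrt{\log D/T}$ is attained after a polynomial burn-in, even when the state covariance is exponentially ill-conditioned. Above it, in high dimension, the rate becomes $\min\{1,(Tp^s)^{-1/4},(Tp^{2s})^{-1/2}\}$ up to polynomial factors. Learning then takes about $p^{-s}$ steps, and discarding incomplete cases is essentially optimal.

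## 1 Introduction

A Vector AutoRegressive (VAR) process has a stationary version as soon as its transition matrix $\theta$ has spectral radius below $1$. Statistical guarantees often require $\|\theta\|_2<1$ instead. Dalle and De Castro (2022) adopt this hypothesis in their minimax study of partially-observed VAR processes, where they describe it as slightly stronger than stability.

The matrices it excludes are those that can enlarge a perturbation before damping it. We therefore ask: *how much amplification can be tolerated when only a fraction $p$ of the state is observed?*

### 1.1 Context of the Study

Suppose that $\|\theta\|_2\le L$, and that $\|\theta^m\|_2\le 1/2$ for some settling time $m$. A prediction error survives only on the unobserved components, and each time step can multiply its energy by $L^2$. This suggests a reproduction number for unseen errors,

$$R=(1-p)L^2 .$$

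We prove that $R$ decides whether sparse estimation is feasible. The minimax error behaves as follows:

$$\|\widehat\theta-\theta\|_\infty\ \approx\ \begin{cases} s\sqrt{\log D/T} & \text{if } R<1,\\[2pt] \min\{1,\ (Tp^s)^{-1/4},\ (Tp^{2s})^{-1/2}\} & \text{if } R>1.\end{cases}$$

The first line holds once $T$ exceeds a polynomial in $s$, $m$ and $\log D$. The second holds up to factors polynomial in the same quantities, provided $m$ and $\log D$ exceed a constant multiple of $\log(sT)$. The cost of learning thus jumps from polynomial to exponential when $p$ falls below $1-L^{-2}$.

### 1.2 Example of Application

Dalle and De Castro were motivated by railway delays, which can grow as they spread through a network. In a linear model, a disruption that first grows in Euclidean norm and later clears requires a stable matrix with $\|\theta\|_2>1$.

If the gain per step is at most $L=1.1$, the critical coverage is about 17%. If $L=2$, it is 75%. With more coverage, every sparse network with that gain and a moderate settling time can be learned from a moderate amount of data. With less, some cannot.

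### 1.3 Related Works

Loh and Wainwright (2012) analyzed bias-corrected sparse regression with missing covariates. Rao et al. (2017) and Dalle and De Castro (2022) estimate partially-observed VAR processes through corrected covariances. For fixed $p$ and $\|\theta\|_2$ bounded away from $1$, the latter obtain an upper bound of order $s\sqrt{\log D/T}$, with a matrix-dependent prefactor, and a lower bound of order $s/\sqrt T$.

The closest results for general stable matrices are due to Jalali and Willett (2018) and to Ruwanpathirana, Tyagi and Wang (2026). Their guarantees are polynomial in $\max_{|z|=1}\|(I-z\theta)^{-1}\|_2$ and in $\sum_h\|\theta^h\|_2$, respectively. Both quantities are at least $L^{m-1}$ when $\theta$ is $L$ times a shift on $m$ coordinates. We show that an exponential cost in $m$ can be removed when $R<1$, and cannot be removed in general when $R>1$.

The threshold resembles that of Sinopoli et al. (2004) for Kalman filtering with packet losses. Theirs involves the spectral radius of a known unstable matrix, whereas our hard matrices are unknown and nilpotent. Tsiamis and Pappas (2021) prove exponential lower bounds for identifying under-excited systems. In our examples, every component receives its own noise of unit variance.

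For independent samples, Wang et al. (2017) give a regression lower bound in which complete cases produce a term exponential in $s$. Ray Choudhury et al. (2026) construct logistic models that are indistinguishable unless enough covariates are observed. In a VAR process the design cannot be chosen freely. It must be generated by $\theta$, through coordinates that are themselves sampled, and this constraint is the source of the threshold.

Our estimator borrows augmented inverse probability weighting from Robins, Rotnitzky and Zhao (1994), blocking from Yu (1994), and majority votes over blocks from Lugosi and Mendelson (2020) and Depersin (2020). Its constraints are in the spirit of the Dantzig selector (Candès and Tao, 2007).

### 1.4 Outline of the Paper

Section 2 presents the model and the estimator. Section 3 states and discusses the results, and Section 4 concludes. Appendices A, B and C prove the three theorems, using standard facts collected in Appendix D.

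## 2 The Amplifying VAR Process and its Sparse Estimator

We write $M'$ for the transpose of $M$, and $M_i$ for its $i$-th row viewed as a column vector. The loss is measured with $\|M\|_\infty=\max_i\|M_i\|_1$. Vectors supported in $S\subset[D]$ form the space $\mathbb R^S$.

### 2.1 Model Definition

**The state and the observations** satisfy

$$X_t=\theta X_{t-1}+\varepsilon_t,\qquad Y_t=\Pi_tX_t+\eta_t,\qquad \Pi_t=\operatorname{diag}(\pi_t).$$

The process $X$ is stationary. The variables $\varepsilon_t\sim\mathcal N(0,\Sigma)$, $\eta_t\sim\mathcal N(0,\omega^2I)$ and $\pi_{t,j}\sim\mathcal B(p)$ are mutually independent, with $0<p<1$. We observe $(\pi_t,Y_t)$ for $t\in[T]$. The covariance $\Sigma$ is unknown and satisfies $I\preceq\Sigma\preceq\sigma^2I$.

**The transition matrix** belongs to

$$\Theta=\{\theta\in\mathbb R^{D\times D}:\ \|\theta\|_2\le L,\ \ \|\theta^m\|_2\le\tfrac12,\ \ \|\theta_i\|_0\le s\text{ for all } i\},$$

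where $L\ge1$ and $2s\le D$. The parameters $L,m,s,p,\sigma,\omega$ are known. The letters $c$ and $C$ denote positive constants that may change between lines and depend only on $(L,p,\sigma,\omega)$.

Let $\Gamma=\operatorname{Cov}[X_t]=\sum_{h\ge0}\theta^h\Sigma\theta'^h$ and $\|v\|_\Gamma^2=v'\Gamma v$. Then

$$\|\theta^h\|_2\le L^m2^{-\lfloor h/m\rfloor},\qquad I\preceq\Gamma\preceq KI,\qquad K:=2\sigma^2mL^{2m}\le e^{Cm}.\tag{1}$$

### 2.2 Sparse Estimator for the Transition Matrix

Assume $R<1$, and let $k\ge2$ be the smallest integer such that

$$8p^{-2}L^2R^{k-1}\le1.\tag{2}$$

The estimator works in rounds. A round starts from a pilot matrix $M$, with $s$-sparse rows and $\|M\|_2\le L$, and from a radius $r$ meant to bound $\max_i\|M_i-\theta_i\|_\Gamma$. It uses $J$ fresh blocks of consecutive observations. Within each block, times are relabeled $0,\dots,t_0+nk$, where $t_0=k\lceil\log_2K\rceil$. Multiples of $k$ are called *checkpoints*.

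**The observer** starts each block at $\widehat X_0=0$ and iterates

$$\widetilde X_t=\widehat X_t+g_t\Pi_t(Y_t-\widehat X_t),\qquad \widehat X_{t+1}=M\widetilde X_t,$$

with $g_t=1/p$ at checkpoints and $g_t=1$ elsewhere. Ordinary steps contract the error. Checkpoints inflate it, but make its coordinates centered and uncorrelated.

**The variance proxies** detect unfavorable sampling patterns. For a checkpoint $t$, set

$$\Phi_t=M(I-\Pi_{t+k-1})\cdots M(I-\Pi_{t+1})M,$$

$$V_{0,j}=K,\qquad V_{t+k,i}=1+4p^{-2}\sum_j(\Phi_t)_{ij}^2V_{t,j},\qquad V_t(v)=\sum_jv_j^2V_{t,j}.$$

Fix a row $i$ and a set $S$ with $|S|\le2s$, and let $C_0=2400/p$. Let $\mathcal T$ be the set of checkpoints $t\in[t_0,t_0+nk)$ such that

$$\pi_{t+1,i}=1,\qquad V_t(M_i)\le C_0L^2,\qquad\sum_{j\in S\cup\operatorname{supp}M_i}V_{t,j}\le3C_0s.\tag{3}$$

**The moment estimates** of the block, for this pair $(i,S)$, are

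$$A=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(\widetilde X_t\widetilde X_t'-N_t),\qquad z=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}Y_{t+1,i}\widetilde X_t,$$

where $N_t=\omega^2I+(1-p)\operatorname{diag}(\widetilde X_t-\widehat X_t)^2$. Both are zero if $\mathcal T$ is empty.

**The update** depends on a large constant $C_*$ and on

$$\tau=1+s^{k/2}r,\qquad\kappa=\frac{\tau}{1+r},\qquad\mu=\frac r{12L},\qquad\lambda=\frac{C_*\tau\kappa^2}{\sqrt n}.$$

An $s$-sparse vector $\beta$ is *admissible* for row $i$ if, for every $S\supset\operatorname{supp}\beta$ with $|S|\le2s$ and every $v\in\mathbb R^S$, more than half of the blocks satisfy

$$\big(v'(z-A\beta)\big)^2\le2\lambda^2\,v'(A+\mu^2I)v.\tag{4}$$

The round returns a matrix $M^+$ with admissible rows and $\|M^+\|_2\le L$, or $0$ if there is none. These conditions are semialgebraic, so the choice can be made measurably.

**The full procedure** starts from $M=0$ and $r=L\sqrt K$. While $r>s^{-k/2}$, it runs a round with $n=n_0:=\lceil Cs^{4k}m^2\rceil$ and replaces $(M,r)$ by $(M^+,r/2)$. One last round, on the second half of the data, returns $\widehat\theta$. The numbers of blocks and the gaps between them are specified in Appendix A.6.

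## 3 Lower and Upper Bounds on the Estimation Error

### 3.1 Main Theorems

Upper bounds hold uniformly over $\theta\in\Theta$ and $\Sigma$, for any given $\delta\in(0,1/2]$. We begin with the case where unseen errors die out.

**Theorem 1 (Subcritical rate).** *Suppose that $R<1$ and $T\ge Cs^{4k+2}m^3\log^2(Dm/\delta)$. With probability at least $1-\delta$, the estimator of Section 2.2 satisfies*

$$\|\widehat\theta-\theta\|_\infty\le Cs\sqrt{\frac{\log(D/\delta)}T}.$$

*Conversely, if $D\ge Cs$, then for every estimator there is a $\theta\in\Theta$ under which the error is at least $cs\sqrt{\log(D/s)/T}$ with probability at least $1/2$.*

*Proof.* The imputation error of the observer is controlled by the error of the pilot. Averaging reduces the former, so each round halves the latter. See Appendix A. ∎

On the other side of the threshold, no estimator has such a guarantee.

**Theorem 2 (Supercritical lower bound).** *Suppose that $R>1$, $\Sigma=I$ and $\omega\ge0$. If $s\ge C$, $m\ge C\log(sT)$ and $D\ge(sT)^C$, then*

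$$\inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathbb P_\theta\left[\|\widehat\theta-\theta\|_\infty\ge c\min\left\{\sqrt s,\ \frac{\sqrt s}{(Tp^s)^{1/4}},\ \frac1{\sqrt{sTp^{2s}}}\right\}\right]\ge\frac13.$$

*Proof.* Amplifying trees fill an $s\times s$ table with large unseen shocks. One coordinate then adds up either the row totals or the column totals. Telling these apart requires a sampling pattern that cancels the shocks. See Appendix B. ∎

This lower bound is matched by a method that imputes nothing.

**Theorem 3 (Complete-case upper bound).** *For any value of $R$, there is an estimator such that, with probability at least $1-\delta$,*

$$\|\widehat\theta-\theta\|_\infty\le Csm\log(DT/\delta)\,\min\left\{1,\ \frac1{(Tp^s)^{1/4}},\ \frac1{\sqrt{Tp^{2s}}}\right\}.$$

*Proof.* Candidate supports are evaluated only at times when they are entirely observed. See Appendix C. ∎

The jump is easiest to read along a one-parameter family.

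**Corollary 4 (Phase transition).** *Let $m=s^2$ and $D=\lceil e^{s^2}\rceil$. Let $T^\star$ be the least $T$ for which some estimator achieves $\|\widehat\theta-\theta\|_\infty\le1$ with probability at least $3/4$, uniformly over the model. For large $s$,*

$$T^\star\le s^C\quad\text{if } R<1,\qquad\qquad p^{-s}\le T^\star\le s^Cp^{-s}\quad\text{if } R>1.$$

*Proof.* The upper bounds follow from Theorems 1 and 3. If $R>1$, $T\le p^{-s}$ and $s$ is large, Theorem 2 applies and its error level is $c\sqrt s>1$. ∎

### 3.2 Influence of the Problem Parameters

**The settling time** enters Theorem 1 only through the burn-in. The error bound involves neither $m$ nor the conditioning of $\Gamma$. It also has no counterpart to the factor $(1+\|\theta\|_\infty)\|\Gamma^{-1}\|_1$ of Dalle and De Castro. For $D\ge Cs^2$ and fixed $\delta$, it is optimal up to a constant.

**The sparsity** appears through two exponents when $R>1$. Evaluating one support requires $s$ simultaneous observations, and reveals an error only through its square, as an excess residual variance. Comparing two supports directly gives first-order information, but requires $2s$ simultaneous observations. The second strategy takes over near $T=p^{-3s}$.

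**The spectral radius** plays no part in the obstruction. The two matrices behind Theorem 2 are nilpotent, so their processes have finite memory.

### 3.3 Extension to Markov Sampling

Dalle and De Castro let each coordinate of $\pi_t$ follow an independent stationary Markov chain, with known transition probabilities $a$ (from $0$ to $1$) and $b$ (from $1$ to $0$). Theorem 2 remains true with $p=a/(a+b)$. Indeed, its proof conditions on $\pi$ and splits the data into slices that contain each coordinate at most once.

Theorem 1 remains true if $(1-p_0)L^2<1$, with $p_0=\min\{a,1-b\}$ in place of $p$. To see this, keep each observed entry with probability $p_0/\mathbb P(\pi_{t,j}=1\mid\text{past of }\pi)$. The retained indicators are independent with mean $p_0$.

## 4 Conclusion and Perspectives

Under independent sampling, the usual sparse rate extends from contractions to stable matrices with $\|\theta\|_2\le L<(1-p)^{-1/2}$. The value $(1-p)^{-1/2}$ cannot be increased: beyond it, complete-case analysis is minimax optimal up to polynomial factors in high dimension.

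We have not treated the critical case $R=1$, nor located the exact threshold under Markov sampling. The degree of our burn-in polynomial grows as $R$ approaches $1$, and we do not know whether it must. Finally, our estimators search over supports, so the results are statistical and make no claim of computational efficiency.

## Appendix A. Proof of the Subcritical Rate

### A.1 Overview

The proof has four steps:

1. Replace the blocks by independent copies (Lemma 1).
2. Bound conditional moments of the observer's error by the variance proxies (Lemma 2).
3. Control $A$ and $z$ in a single block (Lemma 3).
4. Deduce that a round improves the pilot (Lemma 4), and iterate.

### A.2 Decoupling the Blocks

**Lemma 1 (Nearly independent blocks).** *Consider $N$ time intervals separated by gaps of at least $B=\lceil Cm^2\log(DN/\delta)\rceil$. The joint law of the process on these intervals is within total variation $\delta/2$ of the product of its $N$ marginals.*

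*Proof.* It suffices to treat $X$, since $(\pi_t,\eta_t)$ is an independent i.i.d. sequence. By the chain rule and the Markov property, the Kullback-Leibler (KL) divergence to the product is a sum of $N-1$ mutual informations $I(X_0;X_h)$ with $h\ge B$.

Put $P=\theta^h\Gamma\theta'^h$. Since $\Gamma-P\succeq I$, Equation (1) gives

$$I(X_0;X_h)=\tfrac12\log\frac{\det\Gamma}{\det(\Gamma-P)}\le\tfrac12\operatorname{Tr}P\le DKL^{2m}4^{-\lfloor B/m\rfloor}.$$

Pinsker's inequality concludes. ∎

From now on the blocks are independent. In Lemmas 2 to 4 we condition on earlier rounds, so that $M$ is fixed, and we assume

$$\max_i\|M_i-\theta_i\|_\Gamma\le r.\tag{5}$$

### A.3 Error of the Observer

Within a block, define

$$e_t=\widehat X_t-X_t,\qquad\xi_t=\widetilde X_t-X_t,\qquad H_t=\xi_t\xi_t'-N_t.$$

Let $\mathcal M$ be the $\sigma$-field generated by the vectors $\pi_t$ at times that are *not* checkpoints. The proxies are $\mathcal M$-measurable. So is $\mathcal T$, because $k\ge2$. Write $|Z|_q=\mathbb E[|Z|^q\mid\mathcal M]^{1/q}$.

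For a checkpoint $t$, let $\mathcal F_t$ be generated by $\mathcal M$, $(X_u)_{u\le t}$ and $(\pi_u,\eta_u)_{u<t}$.

**Lemma 2 (Moments at checkpoints).** *At every checkpoint, $\xi_t$ and $H_t$ are centered given $\mathcal F_t$. For deterministic vectors $u,v$,*

$$|u'\xi_t|_4^2\le C\tau^2V_t(u),\qquad|u'H_tv|_2^2\le C\tau^4V_t(u)V_t(v).$$

*Moreover, $\mathbb EV_{t,j}\le3$ whenever $t\ge t_0$.*

*Proof.* The vector $e_t$ is $\mathcal F_t$-measurable, and

$$\xi_{t,j}=(1-\pi_{t,j}/p)\,e_{t,j}+\pi_{t,j}\eta_{t,j}/p.$$

Given $\mathcal F_t$, these coordinates are independent and centered, with variance $\frac{1-p}pe_{t,j}^2+\frac{\omega^2}p$. This is also the conditional mean of $(N_t)_{jj}$, which proves the first claim.

Put $a_{t,j}=|e_{t,j}|_4+2\omega$. Then $|\xi_{t,j}|_4\le a_{t,j}/p$ and $|(N_t)_{jj}|_2\le Ca_{t,j}^2$. In the expansion of $(u'\xi_t)^4$, any term in which an index appears exactly once has mean zero. By Cauchy-Schwarz, for every $\mathcal M$-measurable $u$,

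$$|u'\xi_t|_4^2\le\sqrt3\sum_ju_j^2|\xi_{t,j}|_4^2\le2p^{-2}\sum_ju_j^2a_{t,j}^2.\tag{6}$$

At every time $l$, we have $e_{l+1}=M\xi_l+(M-\theta)X_l-\varepsilon_{l+1}$. Between checkpoints, $\xi_l=(I-\Pi_l)e_l+\Pi_l\eta_l$. Hence $e_{t+k}=\Phi_t\xi_t+w$, with

$$w=\sum_{l=t+1}^{t+k}F_l\big[(M-\theta)X_{l-1}-\varepsilon_l\big]+\sum_{l=t+1}^{t+k-1}F_{l+1}M\Pi_l\eta_l,$$

where $F_l=M(I-\Pi_{t+k-1})\cdots M(I-\Pi_l)$ and $F_{t+k}=I$.

These matrices are $\mathcal M$-measurable, with $\|F_l\|_2\le L^k$ and $\|F_l\|_\infty\le(\sqrt sL)^k$. By (5), each coordinate of $(M-\theta)X_l$ is Gaussian with standard deviation at most $r$. Therefore $|w_i|_4\le C\tau$, and (6) yields

$$a_{t+k,i}^2\le4p^{-2}\sum_j(\Phi_t)_{ij}^2a_{t,j}^2+C_1\tau^2.$$

Enlarging $C_1$ if necessary, we also have $a_{0,j}^2\le C_1K$. By induction, $a_{t,j}^2\le C_1\tau^2V_{t,j}$. The bound on $\xi_t$ now follows from (6). The bound on $H_t$ follows by Cauchy-Schwarz from

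$$|u'H_tv|_2\le|u'\xi_t|_4|v'\xi_t|_4+C\sum_j|u_jv_j|a_{t,j}^2.$$

Finally, multiplying a row vector by $M$ multiplies its squared norm by at most $L^2$. Multiplying it by an independent $I-\Pi_l$ multiplies its expected squared norm by $1-p$. Thus $\mathbb E\sum_j(\Phi_t)_{ij}^2\le L^2R^{k-1}$. Since $\Phi_t$ is independent of $V_t$, Equation (2) gives

$$\max_i\mathbb EV_{t+k,i}\le1+\tfrac12\max_j\mathbb EV_{t,j}.$$

It follows that $\mathbb EV_{t,j}\le2+2^{-t/k}K\le3$ for $t\ge t_0$. ∎

### A.4 Concentration in One Block

Define $\|v\|_*^2=\|v\|_\Gamma^2+\mu^2\|v\|_2^2$.

**Lemma 3 (One block).** *Fix $i$ and $S\supset\operatorname{supp}\theta_i$ with $|S|\le2s$, and let $n\ge n_0$. With probability at least $0.95$,*

$$|v'(A-\Gamma)v|\le\tfrac12\|v\|_*^2\quad\text{for all } v\in\mathbb R^S.\tag{7}$$

*For each fixed $v\in\mathbb R^S$, with probability at least $0.95$,*

$$|v'(z-A\theta_i)|\le\lambda\|v\|_*.\tag{8}$$

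*Proof.* **Retained times.** By Lemma 2 and Markov's inequality, each of the last two conditions in (3) fails with probability at most $3/C_0$. The probability that they exclude more than $pn/4$ checkpoints is thus at most $24/(C_0p)=0.01$. The first condition holds at least $pn/2$ times with probability at least $0.99$. Hence $E=\{|\mathcal T|\ge pn/4\}$ belongs to $\mathcal M$ and has probability at least $0.98$.

**Size of the proxies.** Note that $1\le\kappa\le s^{k/2}$ and $\kappa\ge\frac12\sqrt s\min\{r,1\}$. Let $v\in\mathbb R^S$ satisfy $\|v\|_*=1$, and put $\bar v=v/\|v\|_2$. Since $\|v\|_2^2\le1/(1+\mu^2)\le C/(1+r)^2$,

$$\tau^2V_t(v)\le C\kappa^2V_t(\bar v).\tag{9}$$

Here $V_t(\bar v)\ge1$, and $\mathbb EV_t(\bar v)\le3$ for $t\ge t_0$. For $t\in\mathcal T$, Equation (3) and the bound $\|\theta_i-M_i\|_2\le\min\{r,2L\}$ give

$$V_t(\bar v)\le Cs,\qquad V_t(\theta_i)\le2V_t(M_i)+2V_t(\theta_i-M_i)\le C\kappa^2.\tag{10}$$

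**Proof of (8).** The vector $z-A\theta_i$ is the average over $t\in\mathcal T$ of

$$(\varepsilon_{t+1,i}+\eta_{t+1,i})(X_t+\xi_t)-(\theta_i'\xi_t)X_t-H_t\theta_i.$$

This term is $\mathcal F_{t+k}$-measurable and centered given $\mathcal F_t$, so different terms are orthogonal given $\mathcal M$. By Lemma 2, (9), (10) and $|v'X_t|_4\le2$, its inner product with $v$ has conditional second moment at most $C\tau^2\kappa^4V_t(\bar v)$. Summing and taking expectations,

$$\mathbb E\big[\mathbf 1_E\,(v'(z-A\theta_i))^2\big]\le C\tau^2\kappa^4/n.$$

Markov's inequality proves (8), for a constant $C_*$ that does not depend on the constant in $n_0$.

**Proof of (7).** The matrix $A-\Gamma$ is the average over $\mathcal T$ of

$$(X_tX_t'-\Gamma)+(X_t\xi_t'+\xi_tX_t'+H_t).$$

Evaluate it on $u,v\in\mathbb R^S$ with $\|u\|_*=\|v\|_*=1$. The second bracket gives orthogonal terms, with conditional second moments at most $Cs^2\kappa^4\le Cs^{2k+2}$.

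For the first bracket, Equation (1) bounds all lag-$h$ covariances of $u'X$ and $v'X$ in absolute value by

$$\varrho_h=\min\{1,\sqrt KL^m2^{-\lfloor h/m\rfloor}\},\qquad\sum_{h\ge0}\varrho_h^2\le Cm^2.$$

Since $X$ is independent of $\mathcal M$, Isserlis' formula bounds the conditional variance of this part of the average by $Cm^2/|\mathcal T|$.

Now let $u$ and $v$ range over a $\|\cdot\|_*$-orthonormal basis of $\mathbb R^S$. As $k\ge2$,

$$\mathbb E\Big[\mathbf 1_E\sum_{u,v}(u'(A-\Gamma)v)^2\Big]\le\frac{Cs^2(m^2+s^{2k+2})}n\le\frac{Cs^{4k}m^2}n.$$

If the constant in $n_0$ is large enough, the sum is at most $1/4$ with probability at least $0.95$. This implies (7). ∎

### A.5 Behavior of One Round

**Lemma 4 (Improvement of the pilot).** *Let $n\ge n_0$ and $J\ge Cs\log(D/\delta')$. With probability at least $1-\delta'$,*

$$\max_i\|M_i^+-\theta_i\|_\Gamma\le6\lambda+r/4.$$

*If $r\le1$, the right-hand side can be replaced by $7\lambda$.*

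*Proof.* Call a block *good* for $(i,S,v)$ if (7) and (8) hold. Failure of (8) means that the restriction of $z-A\theta_i$ to $S$ lies in one of two half-spaces determined by $v$.

Apply Lemma 8(a) to these vectors and Hoeffding's inequality to (7). Then take a union bound over the at most $D(D+1)^{2s}$ pairs $(i,S)$. With probability at least $1-\delta'$, for all $(i,S,v)$ as in Lemma 3, (7) fails in at most 10% of the blocks and (8) in at most 15%. At least three quarters of the blocks are therefore good.

In a good block, $\frac12\|v\|_*^2\le v'(A+\mu^2I)v\le\frac32\|v\|_*^2$. So $\theta_i$ is admissible for every $i$, and $\theta$ is a possible output of the round.

Now take $v=M_i^+-\theta_i$, and let $S$ be the union of the two supports. Some block is good and also satisfies (4) with $\beta=M_i^+$. In that block,

$$\tfrac12\|v\|_*^2-\mu^2\|v\|_2^2\le v'Av=v'(z-A\theta_i)-v'(z-AM_i^+)\le3\lambda\|v\|_*.$$

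Since $\mu\|v\|_2\le r/6$, we obtain $\|v\|_*\le6\lambda+r/4$. If $r\le1$, then $\mu^2\|v\|_2^2\le\|v\|_*^2/144$, which gives $\|v\|_*\le7\lambda$. ∎

### A.6 Proof of Theorem 1

**Upper bound.** Condition (5) holds initially by (1). While $r>s^{-k/2}$, we have $\tau\kappa^2\le2s^{3k/2}r$. Hence $6\lambda\le r/4$ if the constant in $n_0$ is large enough, and Lemma 4 shows that (5) is preserved when $r$ is halved.

There are at most $Cms$ such rounds. Put $\ell=\log(Dm/\delta)$ and give each of them $\lceil Cs\ell\rceil$ blocks, so that they all succeed with probability at least $1-\delta/4$. Give the last round $J=\lceil Cs\log(4D/\delta)\rceil$ blocks.

Separate all blocks by the gap of Lemma 1, which is at most $Cm^2\ell$. The preliminary rounds then use at most $Cs^{4k+2}m^3\ell^2$ time steps, and fit in the first half of the data.

In the last round, $r\le s^{-k/2}$, so $\tau,\kappa\le2$. The second half of the data allows $n\ge cT/J\ge n_0$. With probability at least $1-\delta/4$, Lemma 4 gives

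$$\|\widehat\theta-\theta\|_\infty\le\sqrt{2s}\,\max_i\|\widehat\theta_i-\theta_i\|_\Gamma\le7\sqrt{2s}\,\lambda\le Cs\sqrt{\log(D/\delta)/T}.$$

Lemma 1 accounts for the remaining probability $\delta/2$.

**Lower bound.** This is the classical argument for sparse regression. Take $\Sigma=I$. Let all rows of $\theta$ vanish except the last, which equals $\gamma(w,0)$, where $w\in\{0,1\}^{D-1}$ ranges over the packing of Lemma 8(d). With $\gamma^2=c\log(D/s)/T$, these matrices have norm at most $1/2$ and belong to $\Theta$.

They are $\gamma s/2$-separated. Even with complete observations, their pairwise KL divergences are at most $T\gamma^2s$. Fano's inequality concludes when $c$ is small and $D/s$ is large. ∎

## Appendix B. Proof of the Minimax Lower Bound

### B.1 Overview

We build two matrices that differ in one row. We show that large shocks escape observation (Lemma 5), bound the information carried by each sampling pattern (Lemma 6), and prove that informative patterns are rare (Lemma 7).

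Notations are local to this appendix, and $\mathsf H$ is the Hellinger distance of Lemma 8(c). Adding independent noise cannot increase $\mathsf H$, so we assume $\omega=0$.

### B.2 Two Networks

We identify coordinates with vertices, and say that $y$ is an input of $x$ with weight $\theta_{xy}$. Let $d=\lceil2/(1-p)\rceil$, which is at most $s$ for large $s$. A depth $h\ge1$ and a weight $\gamma\le s^{-1/2}$ will be chosen later.

- There are $s^2$ disjoint trees of depth $h$, with roots $Z_{ij}$ for $i,j\in[s]$. Each root has $s$ inputs of weight $L/\sqrt s$. Every other internal vertex has $d$ inputs of weight $L/\sqrt d$.
- The row vertex $U_i$ has inputs $Z_{i1},\dots,Z_{is}$, and the column vertex $W_j$ has inputs $Z_{1j},\dots,Z_{sj}$. All these weights equal $a=(2s)^{-1/2}$.
- The output $O$ has inputs $U_1,\dots,U_s$ under $\theta^{(0)}$, and $W_1,\dots,W_s$ under $\theta^{(1)}$. These weights equal $\gamma$.

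All other coefficients are zero. The construction uses at most $Cs^3d^h$ coordinates, and $\|\theta^{(0)}-\theta^{(1)}\|_\infty=2s\gamma$.

The rows indexed by the $U_i$ and $W_j$ form a block with row sums $as$ and column sums $2a$. Its spectral norm is therefore at most $a\sqrt{2s}=1$. This block and the other individual rows have pairwise disjoint column supports, so $\|\theta^{(\nu)}\|_2\le L$ for $\nu\in\{0,1\}$. Moreover, $(\theta^{(\nu)})^{h+3}=0$. Both matrices thus belong to $\Theta$ when $m\ge h+3$ and $D\ge Cs^3d^h$.

Give $O$ level $0$, the $U_i$ and $W_j$ level $1$, the roots level $2$, and so on. *Slice* $t$ consists of the values at time $t-l$ of the vertices of level $l$, for all $l$. Different slices depend on disjoint sets of innovations.

Only the slices $t\in[T]$ have their output in the observation window. The rest of the data has the same law under both matrices. We may extend the window backwards to cover these $T$ slices entirely. Conditioning on $\pi$ and using subadditivity,

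$$\mathsf H^2(\mathbb P_{\theta^{(0)}},\mathbb P_{\theta^{(1)}})\le T\,\mathbb E[\mathsf H_\pi^2],\tag{11}$$

where $\mathsf H_\pi$ is the distance between the two laws of one observed slice, given its sampling pattern. We now work within a single slice.

### B.3 Percolation in the Trees

A leaf is *hidden* if its path to the root, root excluded, contains no observed vertex. Let $N$ be the number of hidden leaves in a tree. The cell $(i,j)$ is *dark* if $Z_{ij}$ is unobserved and its tree satisfies $N\ge\mathbb EN/2$.

**Lemma 5 (Dark cells).** *Cells are dark independently, with probability $1-q$, where $p\le q\le p(1+8/s)$. In a dark cell, the hidden leaves contribute to the root a centered Gaussian variable of variance at least $V=R^h/2$. Given the sampling pattern, this variable is independent of the rest of the root and of all observations in the trees.*

*Proof.* We have $\mathbb EN=sd^{h-1}(1-p)^h$, and the squared weight of a path from leaf to root is $L^{2h}/(sd^{h-1})$. This gives the variance bound. Independence holds because, in a dark cell, no observed vertex of the tree depends on a hidden leaf.

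Consider a Galton-Watson process with offspring law $\mathrm{Bin}(d,1-p)$, whose mean is $\mu\ge2$ and whose variance is $\mu p$. Its $l$-th generation has mean $\mu^l$ and variance $p\mu^l(\mu^l-1)/(\mu-1)\le p\mu^{2l}$.

The variable $N$ is a sum of $s$ independent copies of generation $h-1$, each multiplied by an independent $\mathcal B(1-p)$ variable. Hence

$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac1s\left(\frac{1+p}{1-p}-1\right)=\frac{2p}{s(1-p)}.$$

By Chebyshev's inequality, $q=p+(1-p)\,\mathbb P(N<\mathbb EN/2)\le p+8p/s$. ∎

### B.4 From Sampling Patterns to the Hellinger Distance

Let $\mathcal G$ be the bipartite graph on the vertices $U_i$ and $W_j$ whose edges are the dark cells. It is independent of the sampling of these $2s$ vertices.

By Lemma 5, we can write $Z_{ij}=Z_{ij}^0+G_{ij}$, where the $G_{ij}$ are independent $\mathcal N(0,V)$ variables on dark cells and vanish elsewhere. The vector $G$ is independent of $Z^0$ and of the tree observations.

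Reveal $Z^0$ and $O$, which can only increase the distance. The contribution of $Z^0$ to $O$ is $\gamma a\sum_{ij}Z_{ij}^0$ under both matrices, so all contributions of $Z^0$ can be subtracted. Under $\theta^{(\nu)}$, the informative data are then

$$a\sum_{e\ni x}G_e+\varepsilon_x\quad(x\in\mathcal G\text{ observed}),\qquad\gamma\Big(a\sum_eG_e+\sum_i\varepsilon_{U_i}+\nu\Delta\Big)+\varepsilon_O,\tag{12}$$

where $\Delta=\sum_j\varepsilon_{W_j}-\sum_i\varepsilon_{U_i}\sim\mathcal N(0,2s)$.

We distinguish three types of pattern:

- **Type I.** Some component of $\mathcal G$ contains an unobserved row vertex and an unobserved column vertex.
- **Type II.** The pattern is not of type I, $\mathcal G$ is connected, and one of its vertices is unobserved.
- **Type III.** All other patterns.

**Lemma 6 (Information in a slice).** *For types I, II and III respectively, $\mathsf H_\pi^2$ is at most*

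$$4s^3/V,\qquad3s^2\gamma^4+24s^3/V,\qquad s\gamma^2.$$

*Proof.* Suppose we replace $G$ by $G+g$, where $g$ is supported on the edges and depends only on $(\varepsilon_x)_{x\in\mathcal G}$. By the formula for the KL divergence of a Gaussian shift, the law of (12) moves by a squared Hellinger distance of at most $\mathbb E\|g\|_2^2/(2V)$.

Both shifts below use at most $2s$ edges, with $\mathbb Eg_e^2\le2s/a^2=4s^2$. Each therefore costs at most $4s^3/V$.

*Type I.* Join the two unobserved vertices by a simple path, which has odd length. Let $g$ take the values $\Delta/a,-\Delta/a,\dots,\Delta/a$ along it. The sums at observed vertices are unchanged, while $a\sum_eg_e=\Delta$. This shift turns (12) with $\nu=0$ into (12) with $\nu=1$.

*Type II.* By symmetry between rows and columns, assume that a column vertex $x_0$ is unobserved. Take a spanning tree rooted at $x_0$. Working from its leaves, solve

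$$a\sum_{e\ni x}g_e=-\varepsilon_x\qquad\text{for all } x\ne x_0,$$

with $g$ supported on the tree. Each $ag_e$ is a signed sum of distinct variables $\varepsilon_x$, which gives the announced second moment.

Every edge has exactly one row endpoint, so $a\sum_eg_e=-\sum_i\varepsilon_{U_i}$. After the shift, (12) becomes

$$a\sum_{e\ni x}G_e\quad(x\text{ observed}),\qquad\gamma a\sum_eG_e+\nu\gamma\Delta+\varepsilon_O.$$

Even if $G$ is revealed, the squared distance between the two shifted laws is at most

$$\operatorname{KL}\{\mathcal N(0,1+2s\gamma^2)\,\|\,\mathcal N(0,1)\}\le s^2\gamma^4.$$

The triangle inequality gives $\mathsf H_\pi^2\le3(s^2\gamma^4+8s^3/V)$.

*Type III.* Reveal $G$ and all the $\varepsilon_x$ for $x\in\mathcal G$. The KL divergence is then $\gamma^2\mathbb E\Delta^2/2=s\gamma^2$. ∎

**Lemma 7 (Informative patterns are rare).** *Type II has probability at most $2p^s$. For $s\ge C$, type III has probability at most $Cs^2p^{2s}$.*

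*Proof.* Outside type I, each component has all its row vertices observed or all its column vertices observed. This proves the first claim.

For large $s$, Lemma 5 gives $q\le(1+p)/2$ and $q^s\le e^8p^s$. A pattern of type III falls into one of three cases.

1. The graph is connected. All its vertices are then observed, which has probability $p^{2s}$.
2. The graph consists of an isolated vertex and one other component. One side of that component is entirely observed, so the probability is at most $2sq^s\cdot2p^{s-1}\le Csp^{2s}$.
3. Some union of components has $l$ vertices, with $2\le l\le s$.

These cases are exhaustive, since at most one component has more than $s$ vertices.

In the third case, suppose the union has $l_1$ row vertices and $l_2$ column vertices. Then $sl-2l_1l_2\ge l(s-l/2)$ cells join it to its complement, and none of them is dark. The probability is therefore at most

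$$\sum_{l=2}^s(2s)^lq^{l(s-l/2)}.$$

The term $l=2$ is at most $Cs^2p^{2s}$. The terms $l=3,4$ are at most $Cs^4q^{3s}$. The others sum to at most $\sum_{l\ge5}(2sq^{s/2})^l\le Cs^5q^{5s/2}$. The last two quantities are at most $Cp^{2s}$. ∎

### B.5 Application of Le Cam's Method

Equation (11) and Lemmas 6 and 7 give

$$\mathsf H^2(\mathbb P_{\theta^{(0)}},\mathbb P_{\theta^{(1)}})\le CT\big(s^3R^{-h}+s^2p^s\gamma^4+s^3p^{2s}\gamma^2\big).$$

Since $R>1$, some $h\le C\log(sT)$ makes the first term at most $1/27$. The hypotheses on $m$ and $D$ then ensure that both matrices belong to $\Theta$. Each of the other two terms is at most $1/27$ if

$$\gamma=c\min\big\{s^{-1/2},\ s^{-1/2}(Tp^s)^{-1/4},\ s^{-3/2}(Tp^{2s})^{-1/2}\big\}.$$

Thus $\mathsf H\le1/3$. By Lemma 8(c), every estimator has error at least $s\gamma$ with probability at least $1/3$ under one of the two matrices. This proves Theorem 2. ∎

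## Appendix C. Proof of the Complete-Case Upper Bound

Put $\ell=\log(DT/\delta)$ and, for $j\in\{1,2\}$,

$$\alpha_j=\frac{C\sqrt s\,m\ell}{\sqrt{Tp^{js}}}.$$

We construct two estimators with $s$-sparse rows, whose Euclidean errors in every row are at most $C\sqrt{\alpha_1}$ and $C\alpha_2$. The zero matrix has Euclidean row error at most $L$, so in each construction we may assume $\alpha_j\le c$. Choosing the best of the three guarantees and multiplying by $\sqrt{2s}$ proves Theorem 3.

**Complete cases.** By Lemma 1, at a cost of $\delta/2$, we have at least $cT/(m^2\ell)$ independent pairs of times $(t,t+1)$. For a row $i$ and a set $S$ of size $js$, keep the pairs in which $X_{t+1,i}$ and all of $X_{t,S}$ are sampled. Let $\widehat{\mathbb E}$ denote the average over these pairs.

Each pair is kept with probability $p^{js+1}$. Given $\pi$, the retained vectors $(Y_{t+1,i},Y_{t,S})$ are i.i.d. Gaussian. Chernoff's inequality, Lemma 8(b) and a union bound show that, with probability at least $1-\delta/2$,

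$$|\widehat{\mathbb E}[fg]-\mathbb E[fg]|\le\alpha_j\sqrt{\mathbb Ef^2\,\mathbb Eg^2}\tag{13}$$

for every $(i,S)$ and all linear forms $f,g$ of the retained vector.

For $\beta\in\mathbb R^S$, define

$$\mathcal L_S(\beta)=\widehat{\mathbb E}\big[(Y_{t+1,i}-\beta'Y_t)^2\big]-\omega^2(1+\|\beta\|_2^2).$$

Its population value is $\Sigma_{ii}+\|v\|_\Gamma^2$, where $v=\beta-\theta_i$. This holds whether or not $S$ contains the support of $\theta_i$.

**One support at a time ($j=1$).** For $\|\beta\|_2\le L$, Equation (13) gives

$$\big|\mathcal L_S(\beta)-\Sigma_{ii}-\|v\|_\Gamma^2\big|\le\alpha_1(C+\|v\|_\Gamma^2).$$

Minimize $\mathcal L_S(\beta)$ over all such pairs $(S,\beta)$. Comparing with $\theta_i$ shows that the minimizer satisfies $\|v\|_2^2\le\|v\|_\Gamma^2\le C\alpha_1$.

**Two supports at a time ($j=2$).** Suppose $S$ contains the supports of $\beta$ and $\theta_i$. Then $f=Y_{t+1,i}-\theta_i'Y_t$ has variance at most $C$, and $g=v'Y_t$ has variance at most $C\|v\|_\Gamma^2$. By (13),

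$$\mathcal L_S(\beta)-\mathcal L_S(\theta_i)=\|v\|_\Gamma^2+(\widehat{\mathbb E}-\mathbb E)[g^2-2fg]\ge\tfrac12\|v\|_\Gamma^2-C_2\alpha_2\|v\|_\Gamma.$$

This is positive whenever $\|v\|_2>2C_2\alpha_2$.

Call an $s$-sparse vector a *winner* if its loss is strictly smaller than that of every $s$-sparse vector at Euclidean distance more than $2C_2\alpha_2$, on every $S$ of size $2s$ containing both supports. We have just shown that $\theta_i$ is a winner. Any two winners are within $2C_2\alpha_2$ of each other, so returning a winner (or $0$ if there is none) gives the required error. ∎

## Appendix D. Useful Lemmas

**Lemma 8 (Standard facts).** *The constants below are universal, and $\delta\le1/2$.*

*(a) Given $J\ge C(d+\log(1/\delta))$ i.i.d. vectors in $\mathbb R^d$, with probability at least $1-\delta$, every half-space has empirical frequency within $1/20$ of its probability.*

*(b) Given $n\ge d+\log(1/\delta)$ independent standard Gaussian vectors in $\mathbb R^d$, with probability at least $1-\delta$, their empirical second moment matrix is within $C\sqrt{(d+\log(1/\delta))/n}$ of $I$ in spectral norm.*

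*(c) The distance defined by $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ does not increase under Markov kernels. Its square is subadditive over products, and $\operatorname{TV}^2\le\mathsf H^2\le\operatorname{KL}$. If two parameters are $2\zeta$-separated, any estimator has error at least $\zeta$ with probability at least $(1-\operatorname{TV})/2$ under one of them.*

*(d) For $d\ge8s$, there are at least $\exp(cs\log(d/s))$ vectors in $\{0,1\}^d$ with $s$ ones and pairwise Hamming distances at least $s/2$. Any test among $N$ distributions with pairwise KL divergences at most $\alpha$ errs with probability at least $1-(\alpha+\log2)/\log N$ under one of them.*

*Proof.* For (a), combine Vershynin (2018, Theorem 8.3.23) with the bounded differences inequality. For (b), see Wainwright (2019, Theorem 6.1). For (c), see Tsybakov (2009, Sections 2.2 and 2.4). For (d), see Massart (2007, Lemma 4.10) and Wainwright (2019, Section 15.3). ∎
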